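\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fmin}{F'_{\min}}
\newcommand{\Fmax}{F'_{\max}}

\begin{document}
\title{A Short Convexity Proof of the Optimality of the Greedy Policy for Standard Reward Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the restless bandit in which a user senses $k$ of $n$ identical, positively correlated two-state channels and earns a standard reward, meaning one that is symmetric, nondecreasing and affine in each belief. Liu, Wang and Chen showed that the greedy policy is optimal when the discount factor obeys a closed-form bound. We give a short proof of their theorem. It works directly with the optimal value function and carries one estimate through the induction: the continuation value is close to affine in the belief of any unsensed channel. The proof also gives a better bound, with $p_{11}-p_{01}$ in place of $p_{11}$.
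\end{abstract}

\section{Introduction}
A user has access to $n$ channels that evolve as independent copies of a Markov chain with a good state $1$, a bad state $0$ and transition probabilities $p_{ij}$. In each slot the user senses $k$ channels and is paid according to their states. This is a restless bandit problem, because unsensed channels keep evolving. The greedy policy maximizes the expected reward of the current slot. We ask when it also maximizes the total reward under a discount factor $\beta$.

Earlier work on this question follows two lines. The first concerns linear rewards. Zhao, Krishnamachari and Liu~\cite{ZKL} settled the case $n=2$. For $p_{11}\ge p_{01}$, Ahmad et al.~\cite{ALJZK} settled $k=1$, and Ahmad and Liu~\cite{AL} settled every $k$. The second line concerns nonlinear rewards, for which the greedy policy can fail~\cite{WC}. Liu, Wang and Chen~\cite[Theorem~1]{LWC} showed that it is optimal for every standard reward $F$, and all initial beliefs in $[p_{01},p_{11}]$, if
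\begin{equation}\label{eq:old}
0\le\beta\le\frac{\Fmin}{\Fmax\,\bigl(1-(1-p_{11})^{n-k-1}\bigr)},
\end{equation}
where $\Fmin$ and $\Fmax$ are the extreme slopes of $F$. Liu, Liu and Ahmad~\cite{LLA} treat a subclass of these rewards under the more restrictive condition $\beta\le\Fmin/\Fmax$. Wang et al.~\cite{WCLA} obtain a different condition that allows for sensing errors.

The proofs in~\cite{ALJZK,AL,LWC,LLA,WCLA} share one plan. They introduce the value of a policy that works through an arbitrarily ordered list of channels. They bound the effect of rotating the list and of swapping its entries, and then they sort the list. In~\cite{LWC} this takes three structural lemmas about the list value, followed by a simultaneous induction on three inequalities, one of which splits into four cases. The linear case in~\cite{AL} already needs two interlocking inequalities, proved in four and three cases. Ahmad et al.~\cite{ALJZK} report that earlier arguments based on convexity had difficulty going beyond $n=2$ without extra assumptions.

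We show that a convexity argument does reach the full theorem. This has two benefits.
\begin{itemize}
\item \emph{The proof is shorter.} One identity expresses the gain from exchanging two channels as the immediate gain plus a difference of two convexity gaps. One induction hypothesis controls both gaps. We need no list policy, no coupling and no monotonicity of the value function.
\item \emph{The conclusion is stronger.} In~\eqref{eq:old}, $p_{11}$ can be replaced by $p_{11}-p_{01}$.
\end{itemize}

Several ingredients come from earlier work. Convexity of the value function is classical~\cite{SS}. Comparing two actions by exchanging a pair of channels is common to~\cite{ZKL,ALJZK,AL,LWC}. The idea that one badly chosen channel costs at most one marginal reward underlies the rotation inequality of~\cite{ALJZK,AL}, and our upper bound in Lemma~\ref{lem:exchange} plays the same role. The product in~\eqref{eq:psi} was suggested by the factor $1-\prod_j(1-\omega_j)$ in~\cite{LWC}. Apart from the dynamic programming principle, everything we use is proved below.

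Section~\ref{sec:model} sets up the model, and Section~\ref{sec:standard} records the basic properties of the reward and value functions. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:app} applies it, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}
Fix $1\le k<n$, a horizon $T$ and $\beta\ge0$. We assume $p_{11}\ge p_{01}$, as the hypothesis on the initial beliefs in~\cite{LWC} requires, and put
\[
\delta=p_{11}-p_{01},\qquad \tau(z)=p_{01}+\delta z,\qquad d=n-k-1.
\]
The map $\tau$ sends $[0,1]$ onto $[p_{01},p_{11}]$. We apply it to vectors entry by entry.

The belief vector $\Omega=(\omega_1,\dots,\omega_n)$ lists the conditional probabilities that the channels are good. Sensing a set $A$ of $k$ channels yields the expected reward $F(\Omega_A)$, where $\Omega_A=(\omega_i)_{i\in A}$. It also replaces each $\omega_i$ with $i\in A$ by the observed state, and these states are independent Bernoulli variables with means $\omega_i$. Call the resulting random vector $\Omega^A$. The belief vector in the next slot is $\tau(\Omega^A)$.

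The user maximizes the expected sum of the rewards, with weight $\beta^{t-1}$ on slot $t$. (The weights $\beta^t$ of~\cite{LWC} differ by a common factor.) The optimal value $V_t$ from slot $t$ onward is given by dynamic programming~\cite{SS}. We have $V_{T+1}=0$ and, for $1\le t\le T$ and $\Omega\in[0,1]^n$,
\begin{equation}\label{eq:dp}
\begin{aligned}
U_t(\Omega)&=\beta V_{t+1}(\tau(\Omega)),\\
Q_t(\Omega,A)&=F(\Omega_A)+\E\,U_t(\Omega^A),\\
V_t(\Omega)&=\max_{|A|=k}Q_t(\Omega,A).
\end{aligned}
\end{equation}
Thus $U_t$ is the continuation value just after the observation in slot $t$. A policy that always attains the maximum in~\eqref{eq:dp} is optimal. A \emph{greedy} policy always chooses a set $A$ that maximizes $F(\Omega_A)$.

\section{Standard Reward Function}\label{sec:standard}
\subsection{The Immediate Reward}
\begin{definition}[\cite{LWC}]
A function $F:[0,1]^k\to\mathbb{R}$ is \emph{standard} if it is symmetric, and is affine and nondecreasing in each variable.
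\end{definition}

Let $I$ be any closed interval with $[p_{01},p_{11}]\subseteq I\subseteq[0,1]$. Beliefs that start in $I$ stay in $I$. Define
\[
F'(\alpha)=F(\alpha,1)-F(\alpha,0),\qquad
\Fmin=\min_{\alpha\in I^{k-1}}F'(\alpha),\qquad
\Fmax=\max_{\alpha\in I^{k-1}}F'(\alpha).
\]
Then $0\le\Fmin\le\Fmax$ and $F(\alpha,x)-F(\alpha,y)=(x-y)F'(\alpha)$. In~\cite{LWC} the two constants are defined with $I=[0,1]$ and evaluated in the applications with $I=[p_{01},p_{11}]$. Our theorem covers both choices.

\subsection{The Accumulated Reward}
\begin{lemma}\label{lem:convex}
Let $F$ be standard. Then $U_t$ and $V_t$ are symmetric, and are convex in each variable. The function $Q_t(\Omega,A)$ is affine in each sensed belief, and it depends only on the multisets of sensed and unsensed beliefs.
\end{lemma}
\begin{proof}
We use backward induction from $V_{T+1}=0$. Since $\tau$ is affine, $U_t$ inherits symmetry and convexity from $V_{t+1}$. A sensed belief $\omega_i$ enters $Q_t$ only through $F$ and the probabilities $\omega_i$ and $1-\omega_i$, so $Q_t$ is affine in it. As a function of an unsensed belief, $Q_t$ is a constant plus an average of convex functions. Hence the maximum $V_t$ is convex in each variable. The symmetry claims for $Q_t$ and $V_t$ follow from the symmetry of $F$ and $U_t$.
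\end{proof}
We may therefore write $Q_t(\sigma\mid\nu)$, where $\sigma$ lists the sensed beliefs and $\nu$ the unsensed ones.

\section{Optimality of the Greedy Policy}\label{sec:main}
We state the theorem first and derive it from two lemmas. Put $q=1-(1-\delta)^d$, with $q=0$ when $d=0$.

\begin{theorem}\label{thm:main}
Let $F$ be standard and let the initial beliefs lie in $I$. Every greedy policy is optimal if
\begin{equation}\label{eq:new}
\beta\,q\,\Fmax\le\Fmin.
\end{equation}
\end{theorem}
Since $\delta\le p_{11}$, condition~\eqref{eq:old} implies~\eqref{eq:new}. Hence Theorem~\ref{thm:main} contains~\cite[Theorem~1]{LWC}.

For $z\in[0,1]$ and a vector $\rho$ of beliefs of any length, let
\begin{equation}\label{eq:psi}
\Psi(z;\rho)=1-\prod_j\bigl(1-(\rho_j-z)^+\bigr)\in[0,1],
\end{equation}
where $r^+=\max(r,0)$. Only entries above $z$ contribute, so $\Psi(1;\rho)=0$. If $\rho$ has length $d$, then
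\begin{equation}\label{eq:contract}
\Psi(\tau(z);\tau(\rho))\le q\,\Psi(z;\rho).
\end{equation}
To see this, take mutually independent events $B_j,C_j$ $(1\le j\le d)$ with $\Pr(B_j)=\delta$ and $\Pr(C_j)=(\rho_j-z)^+$. The left side is the probability of $\bigcup_j(B_j\cap C_j)$. The right side is the probability of the larger event $(\bigcup_jB_j)\cap(\bigcup_jC_j)$.

Our induction hypothesis is the following.
\begin{definition}
We call $U_t$ \emph{nearly affine} if for every $s\in\{0,1\}^k$ and $\rho\in[0,1]^d$ there is an affine function $L$ such that
\begin{equation}\label{eq:H}
0\le U_t(s,z,\rho)-L(z)\le\Fmin\,\Psi(z;\rho)\qquad(0\le z\le1).
\end{equation}
\end{definition}
The bounds do not depend on $s$. They therefore remain valid when $U_t(s,z,\rho)$ and $L$ are averaged over a random $s$.

\begin{lemma}\label{lem:exchange}
Suppose that $U_t$ is nearly affine. If $(\alpha,x,y,\rho)\in I^{k-1}\times I\times I\times I^d$ and $x>y$, then
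\begin{equation}\label{eq:exchange}
0\le Q_t(\alpha,x\mid y,\rho)-Q_t(\alpha,y\mid x,\rho)\le\Fmax\,\Psi(y;x,\rho).
\end{equation}
In particular, sensing $k$ largest beliefs attains $V_t(\Omega)$ for every $\Omega\in I^n$.
\end{lemma}
\begin{proof}
Let $S$ be the vector of observed states of the channels with beliefs $\alpha$, and put $u_i(z)=\E\,U_t(S,i,z,\rho)$ for $i=0,1$. Then
\[
Q_t(\alpha,x\mid y,\rho)=F(\alpha,x)+x\,u_1(y)+(1-x)\,u_0(y),
\]
and likewise with $x$ and $y$ interchanged. Symmetry gives $u_0(1)=u_1(0)$. The difference $D$ in~\eqref{eq:exchange} is therefore
\begin{equation}\label{eq:identity}
D=(x-y)F'(\alpha)+J_0-J_1,
\end{equation}
where
\begin{align*}
J_0&=(1-x)\,u_0(y)+(x-y)\,u_0(1)-(1-y)\,u_0(x),\\
J_1&=(x-y)\,u_1(0)+y\,u_1(x)-x\,u_1(y).
\end{align*}
These are the gaps in the convexity inequalities for $u_0$ at the points $y<x\le1$ and for $u_1$ at the points $0\le y<x$. So $J_i\ge0$, and $J_i$ is unchanged when an affine function is subtracted from $u_i$.

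By~\eqref{eq:H} we may thus replace $u_i$ in $J_i$ by a convex function $\phi_i$ with $0\le\phi_i(z)\le\Fmin\Psi(z;\rho)$. Such a function attains its minimum $\phi_i(1)=0$ at the right endpoint, so it is nonincreasing. In particular $y\phi_1(x)\le x\phi_1(y)$. Hence
\begin{equation}\label{eq:gaps}
\begin{aligned}
0\le J_0&\le(1-x)\,\phi_0(y)\le(1-x)\,\Fmin\,\Psi(y;\rho),\\
0\le J_1&\le(x-y)\,\phi_1(0)\le(x-y)\,\Fmin.
\end{aligned}
\end{equation}
Substituting in~\eqref{eq:identity} gives $D\ge(x-y)(F'(\alpha)-\Fmin)\ge0$. Since $1-x\le1-(x-y)$, it also gives
\[
D\le\Fmax\bigl[(x-y)+(1-(x-y))\,\Psi(y;\rho)\bigr]=\Fmax\,\Psi(y;x,\rho).
\]

For the last claim, start from any action and exchange a sensed belief for a larger unsensed one as long as this is possible. The process ends at $k$ largest beliefs, and $Q_t$ never decreases. By Lemma~\ref{lem:convex}, all choices of $k$ largest beliefs have the same value.
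\end{proof}

\begin{lemma}\label{lem:step}
Assume~\eqref{eq:new} and let $2\le t\le T$. If $U_t$ is nearly affine, then so is $U_{t-1}$.
\end{lemma}
\begin{proof}
Fix $s\in\{0,1\}^k$ and $\rho\in[0,1]^d$, and put $v(y)=V_t(\tau(s),y,\tau(\rho))$ for $y\in[p_{01},p_{11}]$. All these arguments of $V_t$ lie in $I$, so Lemma~\ref{lem:exchange} applies. It suffices to find an affine function $\ell$ with
\begin{equation}\label{eq:goal}
0\le v(y)-\ell(y)\le\Fmax\,\Psi(y;\tau(\rho)).
\end{equation}
Indeed, $U_{t-1}(s,z,\rho)=\beta v(\tau(z))$, so~\eqref{eq:contract} and~\eqref{eq:new} then give
\[
0\le U_{t-1}(s,z,\rho)-\beta\ell(\tau(z))\le\beta q\,\Fmax\Psi(z;\rho)\le\Fmin\Psi(z;\rho).
\]

\emph{Case 1: every entry of $s$ is $1$.} The $k$ entries of $\tau(s)$ equal $p_{11}$, so sensing them is optimal. With $S$ denoting their observed states,
\[
v(y)=F(\tau(s))+\E\,U_t(S,y,\tau(\rho)).
\]
Averaging~\eqref{eq:H} over $S$ gives~\eqref{eq:goal}.

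\emph{Case 2: some entry of $s$ is $0$.} Write the $n-1$ entries of $(\tau(s),\tau(\rho))$ in nonincreasing order as $(\alpha,x,\rho')$, where $\alpha$ has length $k-1$. Let
\[
\ell(y)=Q_t(\alpha,y\mid x,\rho'),
\]
which is affine by Lemma~\ref{lem:convex}. If $y\ge x$, this action is optimal and $v(y)=\ell(y)$. If $y<x$, then $v(y)=Q_t(\alpha,x\mid y,\rho')$, and~\eqref{eq:exchange} gives
\[
0\le v(y)-\ell(y)\le\Fmax\,\Psi(y;x,\rho').
\]
The ones in $s$ produce at most $k-1$ entries $p_{11}$, and we may take all of these to lie in $\alpha$. Then $(x,\rho')$ consists of some of the entries of $\tau(\rho)$, together with entries equal to $p_{01}\le y$. Thus $\Psi(y;x,\rho')\le\Psi(y;\tau(\rho))$, which proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $U_T=0$ is nearly affine, so by Lemma~\ref{lem:step} every $U_t$ is nearly affine. By Lemma~\ref{lem:exchange}, sensing $k$ largest beliefs is optimal in every slot.

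It remains to consider any other set that maximizes $F$. Since $F$ is nondecreasing, each exchange leading from this set to $k$ largest beliefs leaves $F$ unchanged. Such an exchange has $F'(\alpha)=0$, so $\Fmin=0$, and then $D=0$ by~\eqref{eq:identity} and~\eqref{eq:gaps}. Hence this set is optimal too.
\end{proof}

\begin{remark}
The right side of~\eqref{eq:old} can exceed $1$. Our proof never uses $\beta\le1$, so it covers that whole range.
\end{remark}

\begin{corollary}
If $F$ is standard and $k=1$ or $k=n-1$, then the greedy policy is optimal for all $0\le\beta\le1$ and all initial beliefs.
\end{corollary}
\begin{proof}
Take $I=[0,1]$. If $k=1$, then $\Fmin=\Fmax$. If $k=n-1$, then $q=0$.
\end{proof}

\section{Applications in Cognitive Radio Networks}\label{sec:app}
We evaluate~\eqref{eq:new} for the three rewards considered in~\cite{LWC}.

\subsection{At Least One Good Channel}
Let $F=1-\prod_{i=1}^k(1-\omega_i)$ and $I=[p_{01},p_{11}]$. The condition becomes
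\[
\beta q\,(1-p_{01})^{k-1}\le(1-p_{11})^{k-1}.
\]
For example, take $n=6$, $k=3$, $p_{01}=0.3$ and $p_{11}=0.5$. Then $q=0.36$ and the condition holds at $\beta=1$, whereas~\eqref{eq:old} requires $\beta\le100/147$. The counterexample in~\cite{WC} has these parameters, but it starts from beliefs outside $I$.

\subsection{One Unit for Each Good Channel}
Let $F=\sum_{i=1}^k\omega_i$ and $I=[0,1]$. Then $\Fmin=\Fmax=1$, so the greedy policy is optimal for all $0\le\beta\le1$ and all initial beliefs. This recovers the finite-horizon theorems of~\cite{ALJZK,AL} for $p_{11}\ge p_{01}$.

\subsection{All Sensed Channels Good}
Let $F=\prod_{i=1}^k\omega_i$ and $I=[p_{01},p_{11}]$. The greedy policy is optimal whenever $\beta q\,p_{11}^{k-1}\le p_{01}^{k-1}$.

\section{Conclusion}\label{sec:end}
The optimality of the greedy policy follows from a bound on how far the continuation value is from affine. That bound limits the effect of exchanging two channels, and the limit on an exchange yields the same bound one slot earlier. Each such step multiplies the error bound $\Fmax\Psi$ by at most $\beta q$, which explains the form of condition~\eqref{eq:new}.

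\end{document}
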